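# Cold Starts Without Strong Convexity: Almost-Linear-Time Posterior Sampling for Bayesian Imaging

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that ill-posed linear inverse problems can be sampled from a cold start in a time that is subpolynomial in the dimension $d$ and independent of the condition number. The prior is even and log-concave, the data are drawn from the model, and either the prior or the likelihood has bounded curvature. A spectral gap alone cannot give this: without symmetry, the same statement fails by a factor $d^{1/2-o(1)}$. Our main tool is a Talagrand inequality that need not hold for all measures, but does hold for the output of every odd Lipschitz algorithm. For smoothed total variation (TV), the FFT-based split Gibbs sampler started at zero reaches inverse-polynomial relative entropy in $d^{1+o(1)}$ operations, uniformly over the blur and the noise level. For exact TV, preconditioned implicit midpoint reaches any fixed per-pixel Wasserstein accuracy in $d^{o(1)}$ steps. With no data, we obtain polylogarithmic mixing of reflected Brownian motion from the centre of any symmetric isotropic convex body.

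## 1 Introduction

Deblurring, tomography and undersampled Fourier imaging lead to posteriors

$$\pi_y\propto e^{-U_y},\qquad U_y(x)=\tfrac12|Ax-y|^2+V(x),\qquad x\in\mathbb R^d. \tag{1}$$

Here $H=A^\top A$ is nearly or exactly singular, and the regulariser $V$ grows only linearly. Wang and Lu [23] precondition an implicit-midpoint sampler, P-IMLA, by $H$. This removes the condition number from its contraction rate. Their bound on the distance to $\pi_y$, however, contains the Lipschitz constant of $V$ in the $H$-metric, which diverges as $H$ degenerates. We ask whether a fixed preconditioner can remove ill-posedness from the entire cost of sampling, including burn-in.

Burn-in is the main obstacle. Exponential tails rule out a uniform log-Sobolev inequality. A spectral gap bounds the mixing time only by the relaxation time multiplied by an initial Rényi divergence. From a cold start, that divergence is typically of order $d$ or more.

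**A resolution by symmetry.** If $V$ is even, reversing the signs of the unknown image, the measurement noise and the simulation noise reverses the sampler's output. The difference $\Phi$ between a cold trajectory and a stationary one therefore has mean zero. A Poincaré inequality in all these inputs gives

$$\mathbb E|\Phi|^2\lesssim\log d\;\mathbb E\|\nabla\Phi\|_{\rm HS}^2 .$$

For a suitable auxiliary diffusion, $\nabla\Phi$ solves a linear equation whose damping is evaluated along the *stationary* trajectory. Its forcing is a difference of two covariance matrices, which we show is much smaller than $|\Phi|$. These estimates close without any need to prove that the cold trajectory is typical.

| | Data drawn from the model | Worst-case data |
|---|---|---|
| **Centred log-concave prior** | can be $\Omega(\sqrt d)$ | unbounded |
| **Even log-concave prior** | $d^{o(1)}$ | unbounded |

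*Figure 1: Cold-start mixing time of the preconditioned diffusion (Proposition 1 and Theorem 3).*

**Contributions.**

1. **Cold-start mixing (Theorem 3, main result).** The Langevin diffusion with a Tikhonov preconditioner mixes in time $d^{o(1)}$, with no lower bound on curvature. With no data, the time is polylogarithmic for every even isotropic log-concave measure (Corollary 4).
2. **Almost-linear time at high accuracy (Theorem 5).** For smoothed TV, split Gibbs mixes from zero in $d^{o(1)}$ iterations for every $A$.
3. **An end-to-end bound for exact TV (Theorem 6).** P-IMLA attains per-pixel accuracy $\varepsilon$ in $\varepsilon^{-O(1)}d^{o(1)}$ steps, again for every $A$.
4. **A transport inequality for algorithms (Theorem 8).** It replaces the log-Sobolev inequality in the first two results.

**Related work.** Proximal Langevin methods [10, 14, 23] are a standard approach to (1). Recent composite-sampling bounds [18, 24] depend on a strong-convexity or isoperimetric constant. Split Gibbs sampling [21] builds on half-quadratic augmentation [12]. Vono, Paulin and Doucet [22] prove dimension-free contraction for it under strong convexity. For the Bayesian lasso with unknown noise variance, Lee and Zhang [15] prove polynomial Gibbs mixing. Xun, Gupta and Price [25] use model-generated data to obtain polynomial-time posterior sampling.

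Cold-start bounds under a Poincaré inequality pay the initial divergence [7]. For isotropic log-concave measures truncated at radius $\tilde O(\sqrt d)$, the log-Sobolev bound of Lee and Vempala [16] gives diffusion time $\tilde O(\sqrt d)$. The dimension-free inequality of [19] requires subgaussian marginals, which $\ell_1$ priors lack. We know of no earlier subpolynomial cold-start bound for even log-concave measures, or one that is uniform in $A$.

Our auxiliary spectral-gap estimate uses stochastic localisation [11], trace powers as in Chen [6], and theorems of Klartag [13] and Letwin [17]. Combining a Poincaré inequality with the entropy remainder of optimal transport follows Cordero-Erausquin [8].

| Symbol | Meaning |
|---|---|
| $H,\ R,\ M=H+R$ | Likelihood precision, reference prior precision, preconditioner |
| $W_2^M$ | Wasserstein distance for the norm $\lVert v\rVert_M=(v^\top Mv)^{1/2}$ |
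| $\Lambda,\ \lambda$ | Curvature bound, smoothing variance |
| $\ell,\ K$ | Logarithmic factor, typical Poincaré constant |

*Table 1: Notation. The constants $C,c>0$ are universal, except that they may depend on $\Delta$ under Assumption 3.*

## 2 Background

### 2.1 Problem setup and preconditioned Langevin

**Assumption 1 (Symmetric Bayesian model).** The prior $\mu\propto e^{-V}$ is a probability density, with $V:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ even, convex and lower semicontinuous. A matrix $R\succ0$ satisfies $\operatorname{Cov}\mu\preceq3R^{-1}$. The data are $y=Ax^\star+\xi$, where $x^\star\sim\mu$ and $\xi\sim\mathcal N(0,I)$ are independent.

The noise level is absorbed into $A$, which may have any rank.

**Assumption 2 (One curvature bound).** For some $\Lambda\ge1$, either (a) $H\preceq\Lambda R$, or (b) $V\in C^2$ and $\nabla^2V\preceq\Lambda R$.

Case (a) allows non-smooth priors and hard constraints. Case (b) allows every $A$. With $M=H+R$, we study

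$$dX_s=-M^{-1}\nabla U_y(X_s)\,ds+\sqrt2\,M^{-1/2}dB_s,\qquad X_0=M^{-1}A^\top y. \tag{2}$$

For non-smooth $V$, this denotes the subgradient equation, with reflection at the boundary of the domain [2, 5].

**Proposition 1 (Symmetry and typical data are both needed).** In both statements, $R=I$ and Assumption 2(a) holds with $\Lambda=1$.

(i) For $A=0$, there are log-concave priors on $\mathbb R^{d+1}$ with mean $o(1)$ and covariance at most $3I$ for which (2) is at total-variation distance $1-o(1)$ from equilibrium at time $\sqrt d/100$.

(ii) For $d=1$ and $V(x)=|x|$, the mixing time of (2) is unbounded over $|A|\le1$ and $y\in\mathbb R$.

*Proof.* (i) On $\mathbb R\times\mathbb R^d$, take

$$V(u,v)=|u|+\sqrt d\,\max\{|v|,\ \sqrt d/2-u\}.$$

Let $\mu_0\propto e^{-|u|-\sqrt d|v|}$. Its potential is at most $V$, with equality on a set of $\mu_0$-probability $1-o(1)$. Hence $\mu\le(1+o(1))\mu_0$, which gives the moment bounds.

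Since $v\cdot\nabla_vV\ge0$, Itô's formula gives $|v_s|\le\sqrt d/4$ for all $s\le1/40$ with probability $1-o(1)$. During this period the drift of $u$ is at least $\sqrt d-1$ whenever $u<\sqrt d/4$, so $u$ reaches $\sqrt d/50$. The drift is always at least $-1$. Thus $u\ge\sqrt d/200$ at time $\sqrt d/100$ with probability $1-o(1)$, whereas this event has $\mu$-probability $o(1)$.

(ii) Take $A=a$ and $y=1/a$. As $a\downarrow0$, the posterior $\propto e^{-|x|+x-a^2x^2/2}$ escapes to $+\infty$, while $X_s$ remains tight for each fixed $s$. ∎

### 2.2 Total variation and its smoothing

Define $e^{-\phi_\lambda(z)}=\mathbb E\,e^{-|z+\sqrt\lambda g|}$ with $g\sim\mathcal N(0,1)$ and $\lambda\in[0,1]$. The function $\phi_\lambda$ is even, convex and $1$-Lipschitz. It is within $C\sqrt\lambda$ of $\phi_0=|\cdot|$, and $\phi_\lambda''\le1/\lambda$.

**Assumption 3 (Local $\ell_1$ prior).** We have $V(x)=\sum_{e=1}^n\phi_\lambda((Dx)_e)$, with $D$ injective and $R=D^\top D$. For each $e$ there is a vector $h_e$ with $(Dh_e)_e=1$ and $\|Dh_e\|_1\le\Delta$.

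The bound $\operatorname{Cov}\mu\preceq3R^{-1}$ is then automatic (Appendix A.1). The lasso and wavelet-basis $\ell_1$ priors have $\Delta=1$.

Anisotropic TV on a periodic square grid has $\Delta=4$, for any regularisation weight. Here we make the prior proper by adding one row proportional to $\mathbf 1^\top$, with arbitrarily small weight. The vectors $h_e$ are multiples of $\mathbf 1$ or of centred single-pixel images.

## 3 The Algorithms

**Split Gibbs.** Under Assumption 3 with $\lambda>0$, put $M_\lambda=H+R/\lambda$ and $X_0=0$. One iteration draws independent scalars $b_e$ and then a Gaussian vector:

$$b_e\sim\exp\Big(-|b|-\frac{(b-(DX_k)_e)^2}{2\lambda}\Big),\qquad X_{k+1}\sim\mathcal N\Big(M_\lambda^{-1}\big(A^\top y+\tfrac1\lambda D^\top b\big),\,M_\lambda^{-1}\Big). \tag{3}$$

This is the sampler of [21, 22], and it leaves $\pi_y$ exactly invariant. Each $b_e$ is a mixture of two truncated normals. For TV with periodic blur or Fourier subsampling, $M_\lambda$ is Fourier-diagonal and an iteration costs $O(d\log d)$.

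**P-IMLA for exact TV.** When $\lambda=0$, choose a small $t>0$ and set

$$\tilde U_y(x)=\tfrac12|Ax-y|^2+\tfrac t2\|x\|_R^2+\sum_e\phi_{t^4}((Dx)_e).$$

From $X_0=M^{-1}A^\top y$, run the scheme of [23] with standard Gaussians $\zeta_k$:

$$X_{k+1}=X_k-\delta M^{-1}\nabla\tilde U_y\Big(\frac{X_k+X_{k+1}}2\Big)+\sqrt{2\delta}\,M^{-1/2}\zeta_k. \tag{4}$$

**Stable samplers.** Let $\zeta$ be an independent standard Gaussian vector or Brownian path. We call an output $X=\mathcal X(y,\zeta)$ *$T$-stable* if

- $\mathcal X(-y,-\zeta)=-\mathcal X(y,\zeta)$, and
- $(x^\star,\xi,\zeta)\mapsto X$ is $\sqrt T$-Lipschitz.

We use the $R$-norm for $x^\star$ and $X$, and the Euclidean or Cameron–Martin norm for the noises.

**Lemma 2 (Stability and regularisation).** Under Assumptions 1–2, the output $X_s$ of (2) is $C\Lambda(1+s)$-stable. The output $X_k$ of (3) has a $4k$-stable representation. For every initial law $\rho$, their transition kernels satisfy, respectively,

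$$\mathrm{KL}(\rho P_s\|\pi_y)\le\frac{W_2^M(\rho,\pi_y)^2}{2s},\qquad \mathrm{KL}(\rho P^k\|\pi_y)\le\frac{W_2^R(\rho,\pi_y)^2}{2\lambda k}. \tag{5}$$

## 4 The Theory of Cold Starts

All proofs are in Appendix A. Throughout, $\varepsilon\in(0,1)$. The expectations in the statements are over the data, so Markov's inequality converts each bound into a high-probability bound.

### 4.1 Mixing of the diffusion

**Theorem 3 (Cold-start mixing).** Under Assumptions 1–2, let $\ell=\log(10d\Lambda/\varepsilon)$. Then (2) satisfies

$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_s\mid y)\,\|\,\pi_y\big)\le\varepsilon\qquad\text{for all }s\ge\Lambda^5\exp\Big(C\sqrt{\ell\log(\Lambda\ell)}\Big).$$

This time is $d^{o(1)}$ whenever $\Lambda=d^{o(1)}$ and $\varepsilon\ge d^{-O(1)}$. The posterior itself need not have any symmetry.

**Corollary 4 (Even log-concave measures).** Let $\mu\propto e^{-V}$ be any even log-concave density. The diffusion $dX=-\nabla V\,ds+\sqrt2\,dB$ from the origin satisfies $\mathrm{KL}(\mathrm{Law}(X_s)\|\mu)\le\varepsilon$ for

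$$s\ge C\,\|\operatorname{Cov}\mu\|\,\log^{19}(10d/\varepsilon).$$

This includes reflected Brownian motion in any symmetric convex body.

### 4.2 Almost-linear time for smoothed TV

**Theorem 5 (Split Gibbs from zero).** Under Assumptions 1 and 3 with $\lambda>0$, let $\ell=\log(10d/(\lambda\varepsilon))$. For every $A$, the chain (3) satisfies

$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_N\mid y)\,\|\,\pi_y\big)\le\varepsilon\qquad\text{for all }N\ge\lambda^{-6}\exp\big(C\sqrt{\ell\log\ell}\big).$$

For Fourier-diagonal imaging models with $\lambda\ge d^{-o(1)}$, inverse-polynomial accuracy therefore costs $d^{1+o(1)}$ arithmetic operations and scalar draws in total.

### 4.3 End-to-end error for exact TV

**Theorem 6 (P-IMLA without a condition number).** Under Assumptions 1 and 3 with $\lambda=0$, let $\ell=\log(10n/\varepsilon)$. There is a choice $t\ge\varepsilon^C\exp(-C\sqrt{\ell\log\ell})$, independent of $A$ and $y$, such that (4) with $\delta=t^{12}$ and $N=\lceil C\ell t^{-13}\rceil$ satisfies

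$$\mathbb E\,W_2^M\big(\mathrm{Law}(X_N\mid y),\pi_y\big)^2\le\varepsilon^2n.$$

The same holds for the explicit Euler version of (4).

The target here is the original non-smooth posterior. For TV, $n=2d+1$, so $\varepsilon$ is a per-pixel error in the preconditioned norm. In Fourier-diagonal models, the Euler version has total cost $\varepsilon^{-O(1)}d^{1+o(1)}$.

### 4.4 A transport inequality for stable samplers

Let $\pi_{y,w}$ be the posterior after an additional weak observation $w=\sqrt t\,R^{1/2}x^\star+g$, where $g$ is an independent standard Gaussian. We first need an estimate at equilibrium.

**Lemma 7 (Typical Poincaré constant).** Under Assumption 1, let $\ell\ge\log(10d)$ exceed a large constant, and let $0\le t\le\ell^{-2}$. With probability at least $1-e^{-10\ell}$, the measure $\pi_{y,w}$ satisfies

$$\operatorname{Var}f\le K\,\mathbb E\|\nabla f\|_{M^{-1}}^2\quad\text{for all }f, \tag{6}$$

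where one may take:

- $K=\exp(C\sqrt{\ell\log(\Lambda\ell)})$ under Assumption 2, provided $\ell\ge\log\Lambda$;
- $K=\exp(C\sqrt{\ell\log\ell})$ under Assumption 3;
- $K=C\ell$ if $A=0$.

The proof of this lemma does not use evenness, so by Proposition 1(i) it cannot by itself control a cold start. The next theorem supplies the missing step.

**Theorem 8 (Talagrand inequality for stable samplers).** Under Assumptions 1–2, suppose $\ell=\log(10d\Lambda/\varepsilon)$ exceeds a large constant. Take any applicable $K$ from Lemma 7 and set $t=K^{-4}\Lambda^{-5}\ell^{-12}$. If $X$ is $T$-stable with $T\le\Lambda\ell^4/t$, then $\rho_y=\mathrm{Law}(X\mid y)$ satisfies

$$t\,\mathbb E\,W_2^M(\rho_y,\pi_y)^2\le4\ell^2\,\mathbb E\,\mathrm{KL}(\rho_y\|\pi_y)+\varepsilon. \tag{7}$$

The transport constant $4\ell^2/t$ is much smaller than the permitted $T$. We can therefore apply (7) repeatedly along a single run.

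## 5 Conclusion

For even log-concave priors with the curvature bound of Assumption 2, a fixed preconditioner $H+R$ removes ill-posedness from burn-in as well as from relaxation. The proof uses only oddness, Lipschitz dependence on the inputs and the regularisation bound (5), so it applies to any sampler with these properties.

**Limitations.** The data must come from the model, and natural images are not draws from a TV prior. Proposition 1(ii) shows that some hypothesis on the data is unavoidable. Our high-accuracy algorithm is for the smoothed prior. For exact TV and unrestricted $A$, we obtain only per-pixel Wasserstein accuracy. The exponents are not optimised and are not meant as tuning rules.

## Appendix A: Full Proofs

**Standing conventions.** A linear change of variables makes $R=I$. Decreasing $\varepsilon$ by a constant factor makes $\ell$ as large as needed. For a random vector, $\operatorname{Var}$ denotes the trace of its covariance. We use the following known facts.

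**(F1)** A log-concave law with covariance at most $I$ has Poincaré constant at most $C\log(2d)$ [13].

**(F2)** If $Z$ is isotropic and log-concave and $|\theta|=1$, then $\|\mathbb E[(\theta\cdot Z)ZZ^\top]\|_{\rm HS}^2\le8$ [17, Theorem 1.2 and the proof of Theorem 1.1].

**(F3)** Let $\pi\propto e^{-U}$, with $U-\frac12x^\top Gx$ convex and $G\succeq0$. Then $(\operatorname{Cov}\pi)^{-1}\succeq G$ and $W_2^G(\rho,\pi)^2\le2\,\mathrm{KL}(\rho\|\pi)$. If $U$ is a convex $V\in C^2$ plus a convex quadratic, then $\operatorname{Cov}_\pi(\nabla V)\preceq\mathbb E_\pi\nabla^2V$. These follow from the Brascamp–Lieb and Talagrand inequalities [3].

**(F4)** If $\nabla^2U\preceq\beta I$ and $\nabla^2U'\succeq\alpha I$, the Brenier map from $e^{-U}$ to $e^{-U'}$ is $\sqrt{\beta/\alpha}$-Lipschitz [4].

**(F5)** Let $\pi\propto e^{-U}$, with $U$ finite and convex and $\nabla U$ of at most linear growth. Let $\mathcal T$ be the Brenier map to a density $\rho$ with finite second moment. Write $r_i$ for the eigenvalues of its almost-everywhere derivative, and $\nabla^{\rm sing}\mathcal T\succeq0$ for the singular part of its distributional derivative. Then

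$$\mathrm{KL}(\rho\|\pi)=\mathbb E_\pi\mathcal B_U(\mathcal Tx,x)+\mathbb E_\pi\sum_i(r_i-1-\log r_i)+\int\pi\,\operatorname{tr}\nabla^{\rm sing}\mathcal T,$$

where $\mathcal B_U(x',x)=U(x')-U(x)-\nabla U(x)\cdot(x'-x)$. This is the Monge–Ampère equation followed by integration by parts; compare [8]. All three terms are nonnegative. We also use $(r-1)^2\le2\max(1,r)(r-1-\log r)$.

**(F6)** By Cauchy–Schwarz,

$$\|\operatorname{Cov}(a,b)\|_{\rm HS}^2\le\|\operatorname{Cov}a\|\operatorname{Var}b,\qquad \|\operatorname{Cov}(a,b)\|_{\rm tr}^2\le\operatorname{Var}a\,\operatorname{Var}b.$$

### A.1 The prior under Assumption 3

The density proportional to $e^{-\phi_\lambda}$ is a mixture of $\mathcal N(0,\tau)$, where $\tau-\lambda$ is exponential with mean $2$. Hence $\mu$ is a mixture of the laws $\mathcal N(0,\Gamma_\tau)$, with

$$\Gamma_\tau=(D^\top\operatorname{diag}(\tau)^{-1}D)^{-1}\preceq D^\top\operatorname{diag}(\tau)D.$$

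The mixing law is the product law reweighted by $(\det\Gamma_\tau^{-1}\prod_e\tau_e)^{-1/2}$. By Cauchy–Binet, this weight is nonincreasing in each $\tau_e$. So each $\tau_e-\lambda$ is stochastically dominated by the exponential law, and $\operatorname{Cov}\mu\preceq(2+\lambda)I$.

Next, consider any law whose potential $U$ is $V$ plus a quadratic with Hessian $0\preceq G\preceq sI$. Let $\sigma_e$ be the standard deviation of $z_e=(Dx)_e$. Integration by parts gives $1=\operatorname{Cov}(z_e,h_e\cdot\nabla U)$. We have $|h_e\cdot\nabla V|\le\Delta$, and (F3) gives $\operatorname{Var}(h_e^\top Gx)\le h_e^\top Gh_e\le s\Delta^2$. Therefore

$$\sigma_e^{-1}\le\Delta(1+\sqrt s). \tag{8}$$

### A.2 Proof of Lemma 2

A dot denotes the difference between two runs. We vary one input at a time.

**Step 1 (Diffusion).** Oddness follows from pathwise uniqueness. A Cameron–Martin shift $h$ gives $\|\dot X_s\|_M\le\sqrt{2s}\|h\|$, by monotonicity of $\partial U_y$. A change of data gives $\|\dot X_0\|_M\le|\dot y|$ and

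$$\tfrac{d}{ds}\|\dot X\|_M^2\le-2|A\dot X|^2+2A\dot X\cdot\dot y\le\tfrac12|\dot y|^2.$$

This handles $\xi$, and also $x^\star$ in case (a).

In case (b), change $x^\star$ by $a$ and put $u=\dot X-a$. Let $0\preceq G\preceq\Lambda I$ be the Hessian of $V$ averaged between the two runs. Then $u_0=-M^{-1}a$ and

$$\tfrac d{ds}\|u\|_M^2=-2|Au|^2-2u^\top G(u+a)\le\tfrac\Lambda2|a|^2.$$

Since $M\succeq I$, stability follows. The first bound in (5) is the standard regularisation estimate for the entropy gradient flow of a log-concave measure [2].

**Step 2 (Gibbs stability).** Generate each $b_e$ from a standard Gaussian by its quantile map. This map is jointly odd in $z_e$ and the Gaussian, and is $\sqrt\lambda$-Lipschitz in the Gaussian by (F4). It is $1$-Lipschitz in $z_e$, because likelihood ratios show that $b_e$ is stochastically increasing in $z_e$ and $b_e-z_e$ is stochastically decreasing.

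With $Q=(I+\lambda H)^{-1}$, the update is

$$X_{k+1}=QD^\top b+(I-Q)x^\star+\lambda QA^\top\xi+\sqrt\lambda\,Q^{1/2}\zeta_k.$$

It is odd and nonexpansive in $X_k$. Changing the simulation noise by $\dot\zeta$ thus changes $X_k$ by at most $\sqrt{2k}|\dot\zeta|$.

Since $\lambda^2QHQ\preceq I-Q$, a change of data gives $\dot X_{k+1}=Qv+(I-Q)^{1/2}a$, with $|v|\le|\dot X_k|$ and $|a|\le|\dot x^\star|+|\dot\xi|$. From $Q^2+(I-Q)\preceq I$ we get $|\dot X_{k+1}|^2\le|\dot X_k|^2+|a|^2$. Together these bounds give $4k$-stability.

**Step 3 (Gibbs regularisation).** The log-partition function of $b$ given $x$ has Hessian at most $I/\lambda$. Hence $\mathrm{KL}(\delta_xP\|\delta_{x'}P)\le|x-x'|^2/(2\lambda)$.

We now use the shifting argument of [1]. Couple $X_0\sim\rho$ and $Y_0\sim\pi_y$ optimally. At step $j<k$, move $Y_j$ by $(X_j-Y_j)/(k-j)$, and then update both chains with shared noise. Each move has length at most $|X_0-Y_0|/k$, and $Y_k=X_k$. The chain rule and convexity bound the relative entropy of the path $Y$, with respect to the stationary chain, by $W_2(\rho,\pi_y)^2/(2\lambda k)$. Projecting to time $k$ proves (5). ∎

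### A.3 Proof of Lemma 7

**Step 1 (Revealing the data gradually).** Put $\tilde H=H+tI$, $\Pi_s=\mathbf 1\{\tilde H>s\}$ and $H_s=\min(\tilde H,s)$, defined spectrally. Observe $d\eta_s=\Pi_sx^\star ds+\Pi_sdB_s$. The posterior at time $s$ has potential

$$U=V+\tfrac12x^\top H_sx-\eta_s\cdot x.$$

At $s=\|\tilde H\|$, this random measure has the same law as $\pi_{y,w}$.

Let $\Sigma_s$ be its covariance, $u$ the centred variable, and $\hat u=\Sigma_s^{-1/2}u$. With $\mathbb E_s$ denoting posterior expectation, set

$$T_j=\mathbb E_s[\hat u\hat u^\top(\Pi_su)_j],\qquad q_s=\Big\|\sum_jT_j^2\Big\|.$$

The localisation equation [11] reads

$$d\Sigma_s=\sum_j\Sigma_s^{1/2}T_j\Sigma_s^{1/2}\,dW_j-\Sigma_s\Pi_s\Sigma_s\,ds.$$

Fix an integer $p\ge2$. Itô's formula and the inequality $\operatorname{tr}(\Sigma^aT\Sigma^bT)\le\operatorname{tr}(\Sigma^{a+b}T^2)$ show that $\operatorname{tr}(\Sigma_s^p)\exp(-\frac{p^2}2\int_0^sq)$ is a nonnegative supermartingale. It starts below $d\,3^p$. So, except with probability $e^{-10\ell}/2$,

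$$\|\Sigma_s\|\le3\exp\Big(\frac{11\ell}p+\frac p2\int_0^sq\Big)\quad\text{for all }s. \tag{9}$$

By (F2) and (F3),

$$q_s\le8\|\Pi_s\Sigma_s\Pi_s\|\le8\min(\|\Sigma_s\|,1/s). \tag{10}$$

Apply (9) with $p=\lceil\ell\rceil$. By continuity, $\|\Sigma_s\|\le3e^{12}$ for $s\le c/\ell$. With (F1), this settles the case $A=0$.

**Step 2 (Large times).** Suppose $V\in C^2$, and let $G=\nabla V-\mathbb E_s\nabla V$. Integration by parts gives $\mathbb E_s[\hat u\hat u^\top\partial_jU]=0$. Also $\Pi_s\nabla U=\Pi_sG+s\Pi_su$. Therefore

$$s^2q_s\le\sup_{|\theta|=1}\big\|\mathbb E_s[(\theta\cdot\hat u)\hat uG^\top]\big\|_{\rm HS}^2.$$

Solve the Poisson equation for $\theta\cdot\hat u$ in the isotropic coordinates $\hat u$. Let $\hat F$ be the gradient of the solution, and put $F=\Sigma_s^{1/2}\hat F$. Then $\mathbb E_s[(\theta\cdot\hat u)f]=\mathbb E_s[F\cdot\nabla f]$ for Sobolev functions $f$. By (F1), $\mathbb E_s|\hat F|^2\le C\ell$. Bochner's formula [3] gives $\mathbb E_s[F^\top\nabla^2V\,F]\le1$. Moreover,

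$$\mathbb E_s[(\theta\cdot\hat u)\hat uG^\top]=\mathbb E_s[\hat FG^\top]+\mathbb E_s[\hat u(\nabla^2V\,F)^\top]. \tag{11}$$

Under Assumption 2(b), facts (F3) and (F6) bound the squared norms of these two terms by $C\ell\Lambda$ and $\Lambda$. Hence $q_s\le C\ell\Lambda/s^2$.

Under Assumption 3 with $\lambda>0$, put

$$\beta=\max_e\sup_{|v|=1}\mathbb E_s\big[\phi_\lambda''(z_e)\big(1+(v\cdot\hat u)^2\big)\big].$$

The first term of (11) has squared norm at most $C\ell\beta$. The second has squared norm at most

$$\sum_e\big|\mathbb E_s[\hat u\,\phi''_\lambda(z_e)(DF)_e]\big|^2\le\beta\sum_e\mathbb E_s[\phi_\lambda''(z_e)(DF)_e^2]\le\beta.$$

Isotropic log-concave densities in dimensions one and two are bounded by $Ce^{-c|x|}$, and $\int\phi_\lambda''\le2$. So (8) gives $\beta\le C\max_e\sigma_e^{-1}\le C\sqrt s$ for $s\ge1$. Hence $q_s\le C\ell s^{-3/2}$. This deterministic moment bound extends to $\lambda=0$ by dominated convergence.

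**Step 3 (Conclusion).** Use (10) up to time $2\Lambda$ in case 2(a), after which $q_s=0$. Use it up to $\Lambda\ell$ in case 2(b), and up to $\ell^2$ under Assumption 3. Beyond those times, use Step 2.

On the event of Step 1, this gives $\int_0^\infty q\le I_0$, where $I_0=C\log(\Lambda\ell)$ under Assumption 2 and $I_0=C\log\ell$ under Assumption 3. Applying (9) with $p=\max(2,\lceil\sqrt{\ell/I_0}\rceil)$ bounds the final covariance by $\|\Sigma\|\le\exp(C\sqrt{\ell I_0})$. Since $\Sigma^{-1}\succeq H$, we have $M\preceq(1+\|\Sigma\|)\Sigma^{-1}$. Now (F1) proves (6). ∎

### A.4 Covariance stability

Let $m(y,w)$ and $\Sigma(y,w)$ be the mean and covariance of $\pi_{y,w}\propto\pi_y\,e^{-|w-\sqrt t x|^2/2}$. The derivative of $\sqrt t\,m(Ax^\star+\xi,w)$ in $(x^\star,\xi,w)$ is

$$J(y,w)=\sqrt t\,\Sigma(y,w)\,[\,H,\ A^\top,\ \sqrt tI\,].$$

**Lemma 9.** Under Assumption 2 with $0<t\le1$, we have $\|J\|\le C\sqrt\Lambda$ everywhere. If $\pi_{y,\tilde w}$ satisfies (6) with $K\ge1$, then for *every* $w$,

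$$\|J(y,w)-J(y,\tilde w)\|_{\rm HS}^2\le\gamma|w-\tilde w|^2,\qquad\gamma=CK^2\Lambda^{3/2}\sqrt t.$$

*Proof.* **Step 1 (Operator norm).** By (F3), $\Sigma\preceq(H+tI)^{-1}$. This bounds the last two blocks of $J$, and also the first block in case (a). In case (b), integration by parts gives

$$\Sigma H=I-t\Sigma-\operatorname{Cov}(x,\nabla V). \tag{12}$$

Since $\operatorname{Cov}(\nabla V)\preceq\Lambda I$ and $\Sigma\preceq I/t$, the bound follows.

**Step 2 (A coupling that is almost a translation).** Write $\pi=\pi_{y,w}$ and $\tilde\pi=\pi_{y,\tilde w}$. These belong to an exponential family in $w$ with log-partition Hessian $t\Sigma\preceq I$. Hence $k:=\mathrm{KL}(\pi\|\tilde\pi)\le|w-\tilde w|^2/2$.

In case (a), replace both measures by their convolutions with $\mathcal N(0,M^{-1})$. This preserves the difference of their covariances and does not increase their relative entropy.

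In either case, the two measures now have the following properties:

- the potential of $\tilde\pi$ has Hessian at most $2\Lambda M$;
- the potential of $\pi$ has Hessian at least $tM/2$;
- both covariances are at most $2(H+tI)^{-1}$;
- $\tilde\pi$ satisfies (6) with constant $2K$.

Let $x\sim\tilde\pi$ and $x'=\mathcal Tx\sim\pi$, where $\mathcal T$ is the Brenier map in the $M$-metric. Put $\Theta=x'-x$. By (F4), the eigenvalues of $\nabla\mathcal T$ are at most $2\sqrt{\Lambda/t}$. The Poincaré inequality and (F5) give

$$\operatorname{Var}(M^{1/2}\Theta)\le2K\,\mathbb E\sum_i(r_i-1)^2\le CK\sqrt{\Lambda/t}\;k. \tag{13}$$

Strong convexity alone would give $k/t$ here. The improvement to $k/\sqrt t$ is what makes $\gamma$ small.

**Step 3 (Comparing covariances).** For any vector-valued $\psi$,

$$\operatorname{Cov}(x',\psi(x'))-\operatorname{Cov}(x,\psi(x))=\operatorname{Cov}(\Theta,\psi(x'))+\operatorname{Cov}(x,\psi(x')-\psi(x)). \tag{14}$$

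Take $\psi(x)=(Ax,\sqrt t\,x)$. By (F6), the squared Hilbert–Schmidt norm of (14) is at most $CK\operatorname{Var}(M^{1/2}\Theta)$. Multiplying by $t$ and using (13) controls the last two blocks of $J$. In case (a), it also controls the first block, at the price of a factor $\Lambda$.

In case (b), use (12) and take $\psi=\nabla V$. Cocoercivity and (F5) give

$$\mathbb E|\nabla V(x')-\nabla V(x)|^2\le2\Lambda\,\mathbb E\mathcal B_V(x',x)\le2\Lambda k.$$

The squared norm of (14) is then at most $C\Lambda(\operatorname{Var}\Theta+Kk)$. Multiplying by $t$ finishes the proof. ∎

### A.5 Proof of Theorem 8

**Step 1 (Two auxiliary trajectories).** Let $\nu_y$ be the law of $\sqrt t\,x^\star+g$ given $y$. Its score is $\sqrt t\,m(y,w)-w$. With a fresh Brownian motion, run

$$dw_s=\big(\sqrt t\,m(y,w_s)-w_s\big)ds+\sqrt2\,dB_s,\qquad0\le s\le S:=\ell^2.$$

Start one copy from $w_0=\sqrt tX+g$ and another from $\tilde w_0=\sqrt t\,x^\star+g$, using the same $g$ and $B$. The second copy is stationary given $y$. By Lemma 7, for each $s$, the measure $\pi_{y,\tilde w_s}$ satisfies (6) on an event $\mathcal G_s$ of probability at least $1-e^{-10\ell}$.

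Let $\nabla$ denote the Sobolev derivative in all the inputs $\omega=(x^\star,\xi,\zeta,g,B)$. The drift has $w$-derivative $-(I-t\Sigma)\preceq0$. By Lemma 9, its derivative in $(x^\star,\xi)$ has norm at most $C\sqrt\Lambda$. Stability of $X$ therefore gives

$$\|\nabla w_s\|\le\sqrt{tT}+1+C\sqrt\Lambda\,s+\sqrt{2s}.$$

The same argument applies to $\tilde w_s$. Thus both $\nabla(x^\star,\xi,w_s)$ and $\nabla\tilde w_s$ have operator norm at most $L$, where $L^2=C\Lambda\ell^4$.

**Step 2 (Symmetry).** Set $\Phi_s=w_s-\tilde w_s$ and $Z_s=\nabla\Phi_s$. Since $V$ is even, $m(-y,-w)=-m(y,w)$. So $\Phi_s$ is odd in $\omega$, and $\mathbb E\Phi_s=0$. Tensorising (F1) for the prior with the Gaussian Poincaré inequality gives

$$\mathbb E|\Phi_s|^2\le C\ell\,\mathbb E\|Z_s\|_{\rm HS}^2. \tag{15}$$

**Step 3 (Decay of the derivative).** The Brownian terms cancel in $\Phi$. Writing tildes for quantities evaluated at $(y,\tilde w_s)$, we obtain

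$$\tfrac d{ds}Z_s=-(I-t\tilde\Sigma)Z_s+(J-\tilde J)\,\nabla(x^\star,\xi,w_s).$$

On $\mathcal G_s$ we have $t\tilde\Sigma\preceq I/4$. Lemma 9 and Young's inequality give

$$\tfrac d{ds}\|Z_s\|_{\rm HS}^2\le-\|Z_s\|_{\rm HS}^2+2\gamma L^2|\Phi_s|^2.$$

Off $\mathcal G_s$, the operator-norm bounds show that the derivative is at most $-\|Z_s\|^2_{\rm HS}+Cd\sqrt\Lambda L^2$.

Our choice of $t$ gives $\ell\gamma L^2\le C/\ell$. Taking expectations and using (15), we find for large $\ell$ that

$$\tfrac d{ds}\mathbb E\|Z_s\|_{\rm HS}^2\le-\tfrac12\mathbb E\|Z_s\|_{\rm HS}^2+Cd\sqrt\Lambda L^2e^{-10\ell}.$$

Since $\|Z_0\|^2_{\rm HS}\le4dL^2$, Grönwall's inequality and (15) yield

$$\mathbb E|\Phi_S|^2\le C\ell^5d\Lambda^{3/2}\big(e^{-S/2}+e^{-10\ell}\big)\le\varepsilon/3. \tag{16}$$

**Step 4 (Returning to the posterior).** Fix $y$. Put $k=\mathrm{KL}(\rho_y\|\pi_y)$ and $\sigma_s=\mathrm{Law}(w_s\mid y)$. The squared Wasserstein speed of a Langevin flow is at most its rate of entropy dissipation [20]. Hence

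$$W_2(\sigma_0,\sigma_S)^2\le S\,\mathrm{KL}(\sigma_0\|\nu_y)\le Sk.$$

Let $\mathcal P$ be the kernel $w\mapsto\pi_{y,w}$, so that $\nu_y\mathcal P=\pi_y$. Each $\pi_{y,w}$ has potential Hessian at least $tM$. By (F3) and the entropy bound in Step 2 of Lemma 9, $\mathcal P$ is $t^{-1/2}$-Lipschitz from $W_2$ to $W_2^M$.

Next apply (F3) to the conditional law of $X$ given $(y,w_0)$. The entropy chain rule gives $t\,W_2^M(\rho_y,\sigma_0\mathcal P)^2\le2k$. The triangle inequality through $\sigma_0\mathcal P$ and $\sigma_S\mathcal P$ now yields

$$t\,W_2^M(\rho_y,\pi_y)^2\le3(2+S)k+3\,\mathbb E[|\Phi_S|^2\mid y].$$

Averaging over $y$ and using (16) proves (7). ∎

### A.6 Proofs of Theorem 3, Corollary 4 and Theorem 5

Take $t$ as in Theorem 8. Put $\theta=1$ for the diffusion. For split Gibbs, put $\theta=\lambda$ and note that Assumption 2(b) holds with $\Lambda=1/\lambda$.

Run $\lceil2\ell\rceil+1$ blocks, each of length $\lceil4\ell^2/(\theta t)\rceil$. By Lemma 2, every output along this run is $T$-stable with $T\le C\Lambda\ell^3/t\le\Lambda\ell^4/t$.

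Let $E_j$ be the expected relative entropy after $j$ blocks. For the diffusion, $\mathbb E\|X_0-x^\star\|_M^2\le4d$. For split Gibbs, $\mathbb E|X_0-x^\star|^2\le3d$. In both cases (5) gives $E_1\le d$. Combining (5), (7) and $W_2^R\le W_2^M$ gives

$$E_{j+1}\le\frac{4\ell^2E_j+\varepsilon}{8\ell^2}\le\frac{E_j}2+\frac\varepsilon4.$$

The final value is therefore at most $\varepsilon$, and relative entropy does not increase afterwards. The total length of the run is at most

$$C\theta^{-1}K^4\Lambda^5\ell^{15}.$$

The first two values of $K$ in Lemma 7 give Theorems 3 and 5. For Corollary 4, take $A=0$, $\Lambda=1$, $K=C\ell$ and $R=I/\|\operatorname{Cov}\mu\|$, and rescale time. ∎

### A.7 Proof of Theorem 6

Let $\pi_y^t\propto\pi_y\,e^{-t|x|^2/2}$, with $0<t\le1$. Take $K=\exp(C\sqrt{\ell\log\ell})$ from Lemma 7, applied with no additional observation. We first show that this ridge term barely moves the posterior:

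$$\mathbb E\,W_2^M(\pi_y,\pi_y^t)^2\le Cn\big(K\ell^2t^{1/6}+e^{-3\ell}\big). \tag{17}$$

**Step 1 (Reduction to a correlation).** Given $y$, let $x\sim\pi_y$ and $x'=x+\Theta(x)\sim\pi_y^t$ be the Euclidean Brenier coupling. The sum of the two relative entropies is

$$k=\tfrac t2\,\mathbb E_y\big(|x|^2-|x'|^2\big).$$

In particular, $\mathbb E_y|x'|^2\le\mathbb E_y|x|^2$ and $\mathbb Ek\le tn$. By (F3),

$$W_2^M(\pi_y,\pi_y^t)^2\le 2k/t\le-2\,\mathbb E_y[x\cdot\Theta]. \tag{18}$$

Apply (F5) to the Brenier map and to its inverse. With $z=Dx$ and $z'=Dx'$, this gives

$$\mathbb E\int\pi_y\,\|\nabla\Theta\|_{\rm tr}\le C\,\mathbb E(\sqrt{dk}+k)\le C\sqrt t\,n,\qquad\mathbb E\sum_e|z_e|\mathbf 1\{z_ez_e'<0\}\le tn. \tag{19}$$

The first integral includes the singular part of $\nabla\Theta$.

**Step 2 (Lipschitz test fields).** Let $P_s$ be the Euclidean Langevin semigroup of $\pi_y$, and let $\psi:\mathbb R^d\to\mathbb R^d$ be $L$-Lipschitz. Convexity gives $\|\nabla P_s\psi\|\le L$. We also have

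$$\operatorname{tr}\operatorname{Cov}_y(\Theta,\psi-P_S\psi)=\int_0^S\!\!\int\pi_y\,\langle\nabla\Theta,\nabla P_s\psi\rangle\,ds$$

for smooth compactly supported $\Theta$. The resulting bound $SL\int\pi_y\|\nabla\Theta\|_{\rm tr}$ extends to our $\Theta$ by cutoff and mollification.

Take $S=10K\ell$. On the event (6), $\operatorname{Var}_y(P_S\psi)\le e^{-20\ell}\operatorname{Var}_y\psi$. Off that event, use Cauchy–Schwarz and $\mathbb E|x|^4\le Cn^2$. For any such field with $|\psi(x)|\le|x|+\sqrt n$, possibly depending on $y$, we obtain

$$\mathbb E\,|\operatorname{tr}\operatorname{Cov}_y(\Theta,\psi)|\le Cn\big(K\ell L\sqrt t+e^{-5\ell}\big). \tag{20}$$

The choice $\psi(x)=x$ controls the covariance part of (18).

**Step 3 (The mean shift).** It remains to bound $\mathbb E[x^\star\cdot\Psi(y)]$, where $\Psi(y)=\mathbb E_y\Theta$. Gaussian integration by parts in the mixture of A.1 gives

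$$|\mathbb E[x^\star\cdot\Psi]|\le\mathbb E\big[\|\Gamma_\tau\|\,\|\nabla_{x^\star}\Psi\|_{\rm tr}\big]. \tag{21}$$

Identity (12) also holds for Lipschitz $V$. It gives

$$-\nabla_{x^\star}\Psi=t\operatorname{Cov}_y(x')+\operatorname{Cov}_y(x',\nabla V(x'))-\operatorname{Cov}_y(x,\nabla V(x)).$$

Since $|\nabla V|\le\sqrt n$, fact (F6) shows that $\mathbb E\|\nabla_{x^\star}\Psi\|_{\rm tr}^2\le Cn^2$.

Let $G_a(x)=D^\top\operatorname{clip}(Dx/a)$, with coordinatewise clipping to $[-1,1]$. This field is $1/a$-Lipschitz and bounded by $\sqrt n$. The difference of the last two covariances equals

$$\operatorname{Cov}_y(\Theta,G_a(x))+\operatorname{Cov}_y\big(x',\nabla V(x')-G_a(x)\big)-\operatorname{Cov}_y\big(x,\nabla V(x)-G_a(x)\big).$$

The trace norm of the first term is $\operatorname{tr}\operatorname{Cov}_y(\Theta,OG_a)$ for an orthogonal matrix $O=O(y)$, so (20) applies.

Only indices with $|z_e|\le a$ or $z_ez'_e<0$ contribute to the other two terms. Averaged over $y$, the variable $x$ has law $\mu$. By (8), the density of each $z_e$ is therefore bounded by $C$. With (19), the expected number of contributing indices is at most $Cn(a+t/a)$. By (F6), these two terms have expected trace norm at most $Cn\sqrt{a+t/a}$.

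Taking $a=t^{1/3}$ gives

$$\mathbb E\|\nabla_{x^\star}\Psi\|_{\rm tr}\le Cn\big(K\ell t^{1/6}+e^{-5\ell}\big).$$

Finally, $\|\Gamma_\tau\|\le\max_e\tau_e$, and $\mathbb P(\tau_e>s)\le e^{-s/2}$. Split (21) according to whether $\|\Gamma_\tau\|\le40\ell$, using Cauchy–Schwarz on the complement. This proves (17).

**Step 4 (Smoothing and discretisation).** Let $\tilde\pi_y\propto e^{-\tilde U_y}$. Its potential differs from that of $\pi_y^t$ by at most $Ct^2n$. So (F3) gives $W_2^M(\tilde\pi_y,\pi_y^t)^2\le Ctn$. Moreover,

$$mM\preceq\nabla^2\tilde U_y\preceq LM,\qquad m=t,\quad L=2t^{-4}.$$

For such a potential and $\delta\le1/L$, the end-to-end bound of [23, §4.4], with no non-smooth term, implies

$$W_2^M(\mathrm{Law}(X_N\mid y),\tilde\pi_y)\le e^{-m\delta N/2}\,W_2^M(\delta_{X_0},\tilde\pi_y)+C\sqrt d\Big(\frac{L\sqrt\delta}m+\frac{L^2\delta}{m^{3/2}}\Big).$$

The same inequality holds for explicit Euler by [9, Theorem 1].

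Choose $t=(c\varepsilon^2/(K\ell^2))^6$, $\delta=t^{12}$ and $N=\lceil C\ell t^{-13}\rceil$. The discretisation term is $O(t\sqrt d)$. The initial distance has second moment $O(n)$, by (17) and the bound $\mathbb E\|X_0-x^\star\|_M^2\le4d$. Adding the ridge, smoothing, discretisation and contraction errors proves the theorem. ∎
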